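# Counting by Least Squares: The Critical Error Moment in Compressed Sensing is Given by the Degree of the Signal Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a union of $N$ affine subspaces of dimension $d$, the noise sensitivity of least squares with $m$ Gaussian measurements is known to be finite when $m>d+2$ and infinite when $m<d+2$. We ask what the error measures on the boundary, and find that it counts the subspaces. When $m=d+2$ and the subspaces are in general position with codimension at least two, the normalized mean-squared error tends at low noise to exactly $(d+1)N-1$. For a complex algebraic variety the same formula holds at $m=d+1$, with $N$ replaced by the degree. Both are cases of a law for the critical error moment, valid for every $m>d$ and every closed semialgebraic model, and exact under a no-trisecant condition. For unions of subspaces and complex varieties we also prove a non-asymptotic stability bound that matches this law up to an absolute constant.**

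## I. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A signal $x\in\mathbb F^n$ is observed through

$$y=Ax+w,\tag{1}$$

where $A\in\mathbb F^{m\times n}$ and $w\in\mathbb F^m$ have independent centered Gaussian entries of variance $1/m$ and $\sigma^2$ respectively, circularly symmetric in the complex case. Given a signal model $\mathcal U\subset\mathbb F^n$, the constrained least-squares estimate is

$$\hat x\in\arg\min_{u\in\mathcal U}\|y-Au\|^2.\tag{2}$$

Reeves [1] proved that (2) is stable on a finite union of real affine subspaces as soon as $m$ exceeds their largest dimension $d$. He also showed that the noise sensitivity is finite for $m>d+2$ and infinite for $m<d+2$. The case $m=d+2$ is left open there, as it is in the work of Reeves and Donoho on sparse vectors [2]. The number $N$ of subspaces appears in [1] as a parameter in an upper bound, and one might expect the true error to depend instead on their distances and angles.

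A second line of work treats curved models. On an algebraic variety, $d+1$ generic measurements identify a generic signal, and the inverse map is locally smooth [3], [4]. The local error after random compression is described by the Cramér–Rao bound [6]. These results do not control the rare jumps of $\hat x$ to distant parts of the model. Such jumps have been treated by approximation [7]. They can also be bounded using covering numbers [5], with constants that depend on $n$.

We ask whether the contribution of the jumps can be computed exactly, and which feature of the model it records. Our contributions are the following.

- **An exact law.** Theorem 1 identifies the low-noise limit of one critical moment of the error. It is determined by the expected number of solutions of $d$ *noiseless* equations.
- **Stability from dimension and degree.** Theorem 2 bounds this moment at every noise level, for signals on or off the model. The bound does not involve $n$, curvature or singularities, and it is tight up to an absolute constant.
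- **The boundary case.** Theorem 3 shows that $m=d+2$ gives finite noise sensitivity for every closed real semialgebraic model.

Several ingredients are borrowed. The case $d=0$ of Theorem 1 is essentially the pairwise error calculation for fading channels [8, Ch. 3]. Lemma 2 is a density formula of the kind developed in [9], [10]. Discarding the curvature of a complex submanifold is a standard step in the theory of tubes [11], and degrees were used to bound tails of condition numbers in [15]. We also use Klartag's waist inequality [12] and Vitushkin's covering bound [13].

## II. Main Results

A *model* is a nonempty closed semialgebraic subset of $\mathbb R^n$ or algebraic variety in $\mathbb C^n$. Let $d$ be its dimension over $\mathbb F$, and let $\mathcal U_{\rm reg}$ be the set of points near which it is a $C^2$ submanifold of that dimension. We call a model *pure* if it is either

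- a complex variety whose components all have dimension $d$, or
- a union of $N$ distinct $d$-dimensional real affine subspaces, in which case $\deg\mathcal U=N$.

Throughout, $m>d$ and $\hat x$ is any measurable choice in (2). Put $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$, and define

$$s=\sigma\sqrt m,\qquad p=\beta(m-d),\qquad L=\left(1+\frac{\|\hat x-x\|^2}{s^2}\right)^{p/2},$$

$$K=\frac{\Gamma(\frac\beta2)\,\Gamma(\frac{\beta(m+1)}2)}{\Gamma(\frac{\beta(d+1)}2)\,\Gamma(\frac{\beta(m-d+1)}2)},\qquad \kappa=\frac{\Gamma(p)}{\Gamma(\frac p2)\,\Gamma(\frac p2+1)}.$$

Over $\mathbb C$ we have $K=\binom md$. Over either field, $p=2$ gives $K=d+1$ and $\kappa=1$.

Let $B$ be a $d\times n$ Gaussian matrix. For $x\in\mathcal U$ and $Y\subset\mathcal U$, set

$$\mu_x(Y)=\mathbb E\,\#\{u\in Y\setminus\{x\}:Bu=Bx\}.$$

Let $\mathcal U^\circ$ consist of those $u\in\mathcal U\setminus\{x\}$ for which the $\mathbb F$-line through $x$ and $u$ contains no third point of $\mathcal U$. Define

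$$D(x)=1+\mu_x(\mathcal U),\qquad D^\circ(x)=1+\mu_x(\mathcal U^\circ).$$

At a regular point of a pure model, $D(x)=\deg\mathcal U$ (Lemma 1). The *no-trisecant condition* is $D^\circ(x)=D(x)$.

**Theorem 1 (Low-Noise Law).** *For every model and every $x\in\mathcal U_{\rm reg}$,*

$$K\big[1+\kappa(D^\circ(x)-1)\big]\le\liminf_{\sigma\to0}\mathbb E L\le\limsup_{\sigma\to0}\mathbb EL\le K\big[1+\kappa(D(x)-1)\big].$$

*In particular, if $p=2$ and the no-trisecant condition holds, then*

$$\lim_{\sigma\to0}\frac{\mathbb E\|\hat x-x\|^2}{m\sigma^2}=(d+1)D(x)-1.\tag{3}$$

*Proof Sketch:* Errors of size $O(s)$ contribute $K$. On $\mathcal U^\circ$, the law of $\hat x$ is asymptotic to $\kappa K(s/\|u-x\|)^p\mu_x(du)$, so distance cancels in the $p$th moment. The complete proof is in Appendix B. ■

The order $p$ is the only one at which the count is visible. Lower moments are uniformly integrable and converge to their values for the tangent space. When $D^\circ(x)>1$, higher normalized moments diverge. The tangent space alone would give $d$ on the right of (3), so each extra solution adds exactly $d+1$.

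Some condition on trisecants is necessary. For $\mathcal U=\{0,1,2\}\subset\mathbb C$, $x=0$ and $m=1$, direct integration gives the limit $4/3$ rather than $2$.

**Theorem 2 (Stability).** *For every pure model, every $x\in\mathbb F^n$ and every $\sigma>0$,*

$$\mathbb E\big(s^2+\|\hat x-x\|^2\big)^{p/2}\le c_p\,\kappa K\deg(\mathcal U)\,\big(s^2+\operatorname{dist}(x,\mathcal U)^2\big)^{p/2},\tag{4}$$

*where $c_p=\prod_{j=0}^6\frac{p+j}{p/2+j}<128$ and $c_2=8$.*

*Proof Sketch:* The weighted law of $\hat x$ is dominated by a multiple of a measure of total mass $\deg\mathcal U$. A waist inequality bounds the multiple, by showing that the residual behaves as if it had about $p$ degrees of freedom. The complete proof is in Appendix C. ■

By Theorem 1, the bound (4) is tight up to an absolute constant for each pure model of degree at least two that satisfies the no-trisecant condition at a regular point. The tail bound of [1] has order $(\log t/t)^{p/2}$ in the normalized squared error $t$, which does not give a finite $p$th moment.

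Over $\mathbb C$, Jensen's inequality turns (4) into

$$\mathbb E\|\hat x-x\|^2\le\frac{4em}{m-d}\,(64\deg\mathcal U)^{\frac1{m-d}}\big(m\sigma^2+\operatorname{dist}(x,\mathcal U)^2\big).$$

As in [1], define the noise sensitivity by

$$\mathcal S=\sup_{x\in\mathcal U}\ \sup_{\sigma>0}\frac{\mathbb E\|\hat x-x\|^2}{n\sigma^2}.$$

**Theorem 3 (Noise Sensitivity).** *For every model with $1\le d<m$, $\mathcal S$ is finite if and only if $p\ge2$. If the model is pure and $p=2$, then for every $x\in\mathcal U_{\rm reg}$,*

$$\frac mn\big[(d+1)D^\circ(x)-1\big]\le\mathcal S\le\frac mn\big[8(d+1)\deg\mathcal U-1\big].$$

*Proof:* Lemma 4, with $Y=\mathcal U$ and $\Lambda=2$, bounds $\mathbb EL$ uniformly in $x\in\mathcal U$ and $\sigma$. This gives finiteness for $p\ge2$. For $p=1$, the limit of $(\hat x-x)/s$ in Step 1 of Appendix B has infinite second moment, so $\mathcal S=\infty$ by Fatou's lemma. The two inequalities follow from Theorems 1 and 2. ■

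## III. Examples

Table I lists values of (3). For the curved examples we use the trisecant lemma [17]: if an irreducible complex projective variety has codimension at least two in its span, then a general secant line meets it in only two points. The no-trisecant condition therefore holds at a generic $x$. The degrees below are classical; see [16].

### A. Unions of subspaces

Let $\mathcal U=\mathcal V_1\cup\dots\cup\mathcal V_N$ be pure. Let $N_1$ be the number of indices $i$ for which $\mathcal V_1\cup\mathcal V_i$ has affine hull of dimension $d+1$. For almost every $x\in\mathcal V_1$,

$$N-N_1\le D^\circ(x)\le D(x)=N.$$

Indeed, take $i\ne1$ outside these $N_1$ indices, and let $\mathcal W$ be the affine hull of $x$ and $\mathcal V_i$. If $\mathcal W$ contained another $\mathcal V_j$, it would be the hull of $\mathcal V_i\cup\mathcal V_j$. Since $x$ is generic, it would then contain $\mathcal V_1$, a contradiction. So each $\mathcal V_j\cap\mathcal W$ with $j\neq i$ has dimension below $d$, and the lines joining it to $x$ meet $\mathcal V_i$ in a null set.

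### B. Strict sparsity

Here $N=\binom nk$ and $N_1=k(n-k)$. With $m=k+2$ real measurements,

$$(k+1)\left[\binom nk-k(n-k)\right]-1\ \le\ \frac nm\,\mathcal S\ \le\ 8(k+1)\binom nk-1.$$

In particular, the minimax noise sensitivity of [2] is finite at $m=k+2$.

### C. Low-rank matrices

Complex $a\times b$ matrices of rank at most $r$ have

$$d=r(a+b-r),\qquad\deg\mathcal U=\prod_{i=0}^{a-r-1}\binom{b+i}{r}\Big/\binom{r+i}{r}.$$

Invertible row and column operations act transitively on the matrices of rank $r$ and preserve lines. Hence (3) holds at every such matrix when $(a-r)(b-r)\ge2$. For rank-one $10\times10$ matrices and $m=20$, the tangent space predicts the value $19$. The true limit is $972{,}399$.

### D. Sums of exponentials

The closure of the set of sequences $x_j=\sum_{i=1}^ka_i\lambda_i^j$, $0\le j<n$, is the cone over a secant variety of the rational normal curve. For $n\ge2k+2$ it has dimension $2k$ and degree $\binom{n-k}k$, and (3) holds at a generic $x$.

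**TABLE I.** Low-noise limit of $\mathbb E\|\hat x-x\|^2/(m\sigma^2)$ at a generic signal.

| signal class | field | $m$ | limit |
|---|---|---|---|
| $N$ points, no three collinear | $\mathbb R$ | $2$ | $N-1$ |
| $N$ subspaces with $N_1=0$ | $\mathbb R$ | $d+2$ | $(d+1)N-1$ |
| rank-one $a\times a$ matrices, $a\ge3$ | $\mathbb C$ | $2a$ | $2a\binom{2a-2}{a-1}-1$ |
| $k$ exponentials, $n\ge2k+2$ | $\mathbb C$ | $2k+1$ | $(2k+1)\binom{n-k}k-1$ |

## IV. Discussion

The dimension of a model decides which moments of the least-squares error remain bounded relative to the noise. The degree decides the size of the last such moment. In this sense the factor $N$ in [1] is a property of the estimator, even when the subspaces are arbitrarily far apart.

Our lower bounds concern least squares only, and other estimators may do better. The constant $8$ in Theorem 3 is not claimed to be optimal. For curved real models we obtain the low-noise law and finiteness, but no explicit constant at positive noise. A real counterpart of (4) remains open.

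## Appendix

### A. Preliminaries

Call a Gaussian vector or matrix *standard* if its density $\varphi$ is proportional to $e^{-\|\cdot\|^2}$. Write $\varphi_r$ for the density of $r$ times a standard vector. Let $\gamma_k$ denote a gamma variable of shape $k$ and unit scale, and let $\preceq$ denote stochastic domination.

After rescaling (1), $A$ is standard and $w=sz$ with $z$ standard. Put

$$G=[A,z],\qquad\xi(u)=(x-u,\,s),\qquad\text{so that}\quad y-Au=G\xi(u).$$

For $u\in\mathcal U_{\rm reg}$, the symbol $T=T_u$ denotes the tangent space, or an orthonormal basis of it, in $\mathbb F^n$ or in $\mathbb F^n\times\{0\}$. Let $\tau=\operatorname{dist}(\xi(u),T)$.

The real Jacobian of a $k\times d$ matrix $M$ is $J(M)=\det(M^*M)^{\beta/2}$. If $M$ is standard, $\det(M^*M)$ is a product of independent variables $\gamma_{\beta j/2}$, $k-d<j\le k$. Therefore

$$J_k:=\mathbb EJ(M)=\frac{\Gamma(\frac{\beta(k+1)}2)}{\Gamma(\frac{\beta(k-d+1)}2)},\qquad K=\frac{J_m}{J_d},\qquad \mathbb EJ(M)^2=J_m\frac{\Gamma(\frac{\beta m}2)}{\Gamma(\frac p2)}\ \text{ if }k=m-1.\tag{5}$$

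We use two elementary facts.

**(C)** Conditioning a standard matrix $B$ on $B\xi=0$ multiplies $J(BT)$, in law, by $(\tau/\|\xi\|)^\beta$. This holds because the projection of $T$ onto $\xi^\perp$ has Gram determinant $\tau^2/\|\xi\|^2$.

**(G)** Let $\Sigma$ be a semialgebraic set of lines through the origin, of real dimension less than $\beta k$. Almost every matrix with $k$ rows annihilates no line of $\Sigma$. Among matrices annihilating a fixed $h\neq0$, almost every one annihilates no line of $\Sigma$ other than $\mathbb Fh$. This holds because each line imposes $\beta k$ real conditions.

Fix $x\in\mathcal U$. The closure $\Sigma_x$ of the set of lines $\mathbb F(u-x)$, $u\in\mathcal U\setminus\{x\}$, is compact and has dimension at most $\beta d$. By (G), almost surely there is $c_A>0$ such that

$$\|A(u-x)\|\ge c_A\|u-x\|\quad\text{for all }u\in\mathcal U.\tag{6}$$

Thus $A$ is proper on $\mathcal U$, and the minimum in (2) is attained.

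**Lemma 1.** *Let $s\ge0$ and let $B$ be a standard $d\times(n+1)$ matrix. The expected number of $u\in Y$ with $\xi(u)\ne0$ and $B\xi(u)=0$ is*

$$\nu_s(Y)=\pi^{-\beta d/2}J_d\int_{Y\cap\mathcal U_{\rm reg}}\frac{\tau^\beta}{\|\xi\|^{\beta(d+1)}}\,du.\tag{7}$$

*We have $\nu_0=\mu_x$ and $\sup_{x\in\mathcal U}D(x)<\infty$. For a pure model, $\nu_s(\mathcal U)=\deg\mathcal U$ when $s>0$, and $D(x)=\deg\mathcal U$ when $x\in\mathcal U_{\rm reg}$.*

*Proof:* The set $\mathcal U\setminus\mathcal U_{\rm reg}$ has dimension below $d$, so by (G) it contains no solution. The density of $B\xi$ at zero is $(\pi\|\xi\|^2)^{-\beta d/2}$. The Kac–Rice formula [14, Ch. 6] and (C) now give (7).

By Sard's theorem the solutions are almost surely transversal, hence isolated. The number of isolated points in an affine section of a fixed semialgebraic set is uniformly bounded, which bounds $D(x)$.

In both cases of the last assertion, the section is transversal at every intersection point, including $x$ when $s=0$. By (G) it misses the model at infinity. It therefore has exactly $\deg\mathcal U$ points. ■

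Next suppose that $y=Au+e$ with $e\perp AT$. Let $W$ be the real Gram matrix of $A$ on $T$, and write $J=J(AT)$, so that $\det W=J^2$. The real Hessian of $\frac12\|y-Av\|^2$ on $\mathcal U$ at $v=u$ is

$$H=W-\operatorname{Re}\langle e,A\,\mathrm{II}_u(\cdot,\cdot)\rangle,$$

where $\mathrm{II}_u$ is the second fundamental form. Let $\mathbf 1_{\min}$ indicate that $u$ is a global minimizer. In that case $H$ is positive semidefinite.

**Lemma 2.** *For any $x\in\mathbb F^n$, the law of $\hat x$ restricted to $\mathcal U_{\rm reg}$ has density*

$$f(u)=\mathbb E_A\left[\frac1J\int_{(AT)^\perp}\det H\ \mathbf 1_{\min}\ \varphi_s\big(e-A(x-u)\big)\,de\right].\tag{8}$$

*If the model is pure, then $\hat x\in\mathcal U_{\rm reg}$ almost surely.*

*Proof:* Almost surely $y$ lies outside the closed set $A\mathcal U$ and has a unique nearest point in it.

The triples $(u,e,A)$ with $u\in\mathcal U_{\rm reg}$, $e\ne0$ and $e\perp AT_u$ form a semialgebraic set of dimension $\beta(m+mn)$. Since $\dim e^\perp\ge d$, the triples with $J=0$ form a set of smaller dimension. Their images $(A,Au+e)$ are therefore negligible.

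By (6) and Fubini's theorem, for almost every $A$ the points $u$ for which $Au$ has a second preimage form a null subset of $\mathcal U_{\rm reg}$. The corresponding values $Au+e$ are also negligible. Thus a minimizer in $\mathcal U_{\rm reg}$ is almost surely the only minimizer, and it has $J>0$. The map $(u,e)\mapsto Au+e$ has Jacobian $|\det H|/J$, and the area formula gives (8).

If the model is pure, so is $A\mathcal U$, by properness. Its tangent cone at any point $a$ has dimension $d$ and is invariant under scalars in $\mathbb F$. If $a$ is nearest to $y$, then $y-a$ is orthogonal to this cone. Hence the vectors $y$ with a nearest point in $A(\mathcal U\setminus\mathcal U_{\rm reg})$ form a semialgebraic set of dimension at most $\beta(d-1)+\beta(m-d)<\beta m$. ■

Klartag [12, Cor. 1.2] proved the following. If $1\le k\le\ell$, the map $F:\mathbb C^\ell\to\mathbb C^k$ is holomorphic, $F(0)=0$, and $g$ is standard, then $\operatorname{dist}(g,F^{-1}(0))^2\preceq\gamma_k$. We need a version for varieties that are not complete intersections.

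**Lemma 3.** *Let $Y$ be a real linear subspace or an irreducible complex variety, of codimension $k$ and containing $0$. For standard $g$, $\operatorname{dist}(g,Y)^2\preceq\gamma_{\beta k/2+1}$.*

*Proof:* The real case is immediate. In the complex case, first let $0$ be nonsingular. Choose polynomials $F_1,\dots,F_k$ vanishing on $Y$ with independent differentials at $0$. Then $Y$ is the only component of their zero set through $0$. Choose a polynomial $h$ that vanishes on the other components and has $h(0)=1$. The zero set of

$$(v,t)\mapsto\big(F_1(v),\dots,F_k(v),\,(1+t)h(v)-1\big)$$

contains the origin and projects into $Y$. Klartag's inequality for this map gives the claim. If $0$ is singular, apply the result to $Y-a$ for nonsingular points $a\to0$. ■

### B. Proof of Theorem 1

We first show that sets of small $\mu_x$-measure contribute little, even near singularities or infinity.

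**Lemma 4.** *Let $x\in\mathcal U$, let $Y\subset\mathcal U$ be semialgebraic, and let $\Lambda\ge2$. Then*

$$\mathbb E\big[L;\ \hat x\in Y,\ \|\hat x-x\|>\Lambda s\big]\le C\mu_x(Y)+C_Y/\Lambda.$$

*The constants do not depend on $x,s,\Lambda$, and $C$ does not depend on $Y$.*

*Proof:* We use Vitushkin's bound [13, Chs. 3, 5]. For $\varepsilon\le1$, a semialgebraic set $S$ of dimension at most $k$ in a Euclidean unit ball can be covered by

$$C\,\mathcal H^k(S)\,\varepsilon^{-k}+C'\varepsilon^{1-k}$$

balls of radius $\varepsilon$. Here $C$ depends only on the ambient dimension, while $C'$ also depends on the number and degrees of the defining polynomials.

Translate so that $x=0$. For $r=2^j\Lambda s$, $j\ge0$, put $\varepsilon=s/r$ and $Y_r=Y\cap\{r<\|u\|\le2r\}$. Identify each line with its orthogonal projector. The Jacobian of $u\mapsto\mathbb Fu$ on $\mathcal U_{\rm reg}$ is a constant multiple of $\operatorname{dist}(u,T_u)^\beta\|u\|^{-\beta(d+1)}$. By (7), the image of $Y_r$ has volume at most $C\mu_x(Y_r)$.

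Consequently there are at most $\varepsilon^{-\beta d}(C\mu_x(Y_r)+C_Y\varepsilon)$ unit vectors $v_i$ with the following property. For each $u\in Y_r$ there is an $i$ such that

$$u/\|u\|=cv_i+v',\qquad v'\perp v_i,\quad\|v'\|\le\varepsilon,\quad|c|\ge\tfrac12.$$

Comparing $\hat x$ with $0$ gives $\|A\hat x\|\le2s\|z\|$. So $\hat x\in Y_r$ implies that, for some $i$,

$$\|Av_i\|\le2\varepsilon\big(2\|z\|+\|A|_{v_i^\perp}\|\big).$$

The two sides are independent, so this event has probability at most $C\varepsilon^{\beta m}$. Also $L\le(3/\varepsilon)^p$ on $Y_r$. The contribution of $Y_r$ is therefore at most $C\mu_x(Y_r)+C_Y\varepsilon$. Summing over $j$ proves the lemma. ■

Now take $x=0\in\mathcal U_{\rm reg}$.

*Step 1: local errors.* By (6), $\hat x/s$ stays bounded as $s\to0$. Each limit point lies in $T_x$ and minimizes $\|z-At\|$ there. Hence $\hat x/s$ converges almost surely to the linear least-squares solution $\hat t$.

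The usual Wishart calculation shows that $\|\hat t\|^2$ has the law of $\gamma_{\beta d/2}/\gamma_{(p+\beta)/2}$, with independent numerator and denominator. A beta integral gives $\mathbb E(1+\|\hat t\|^2)^{p/2}=K$. Thus

$$\lim_{\Lambda\to\infty}\lim_{s\to0}\mathbb E[L;\ \|\hat x\|\le\Lambda s]=K.\tag{9}$$

*Step 2: rescaling the density.* The relatively open set $O=\{u\in\mathcal U_{\rm reg}:u\notin T_u\}$ carries $\mu_x$. Fix a compact semialgebraic $Q\subset O$. For $u\in Q$, write $u=u_T+\eta$ with $u_T\in T$ and $0\ne\eta\perp T$.

In (8), condition on $A|_{\eta^\perp}$, which determines $AT$. Replace $e$ by $se$. Then replace the integration variable $A\eta$ by $z$, where $Au=s(z-e)$. Call the resulting matrix $A_s$. The observation is now $y=sz$, and

$$s^{-p}f(u)=\mathbb E\left[\frac1J\int_{\mathbb F^m}\int_{(AT)^\perp}\varphi(z)\,\varphi_{\|\eta\|}\big(s(z-e)-Au_T\big)\det H\ \mathbf 1_{\min}\,de\,dz\right].\tag{10}$$

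Minimality forces $\|e\|\le\|z\|$. On this region, $|\det H|$ is bounded by a polynomial in $\|z\|$ and $\|A|_{\eta^\perp}\|$, uniformly for $u\in Q$ and $s\le1$. The factor $\varphi_{\|\eta\|}$ is uniformly bounded. Finally, $\mathbb EJ^{-3/2}<\infty$ because $m>d$. So (10) is bounded uniformly on $Q$, and its integrand is dominated.

As $s\to0$, we have $\det H\to J^2$ and $A_s\to A_0$. The law of $A_0$ is absolutely continuous on $\{A:Au=0\}$.

*Step 3: the limiting indicator.* Discard the points $u\in T_x$, and those for which $\mathbb Fu$ is a limit of lines $\mathbb Fv$ with $v\in\mathcal U$ and $\|v\|\to\infty$. Both families of lines have dimension below $\beta d$, so by (G) the discarded set is $\mu_x$-null. For the remaining $u$, almost surely $A_0$ is injective on $T_x$ and on $T_u$, and it annihilates no line of $\Sigma_x$ except $\mathbb Fu$.

Put $\rho=\operatorname{dist}(z,A_0T_x)$. If $\|e\|>\rho$, then a point $st+o(s)$ of $\mathcal U$, with $t\in T_x$, beats $u$ for small $s$. Hence $\mathbf 1_{\min}\to0$.

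If $\|e\|<\rho$ and $u\in\mathcal U^\circ$, we claim that $\mathbf 1_{\min}\to1$. Otherwise, along a sequence $s\to0$, there are $v_s\in\mathcal U$ with $\|sz-A_sv_s\|<s\|e\|$. Then $A_sv_s\to0$. If $v_s$ stays away from zero, its line must converge to $\mathbb Fu$, and so $v_s$ is bounded. Since $u\in\mathcal U^\circ$, a subsequence tends to $0$ or to $u$.

- If $v_s\to0$, injectivity on $T_x$ gives $v_s=O(s)$. A limit point of $v_s/s$ then shows that $\rho\le\|e\|$, a contradiction.
- If $h=v_s-u\to0$, then $\operatorname{dist}(h,T_u)=O(\|h\|^2)$. Since $e\perp AT_u$,
$$\|sz-A_sv_s\|^2=\|se-A_sh\|^2\ge s^2\|e\|^2+(c-O(s))\|h\|^2$$
for some $c>0$. This is again a contradiction.

*Step 4: evaluation.* Given $A_0$, the variable $\rho^2$ has the law of $\gamma_{p/2}$. The ball $\{\|e\|\le\rho\}$ in $(AT)^\perp$ therefore has expected volume

$$\frac{\pi^{p/2}}{\Gamma(p/2+1)}\cdot\frac{\Gamma(p)}{\Gamma(p/2)}=\pi^{p/2}\kappa.$$

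The remaining factor in (10) is the density of $Au$ at zero times $\mathbb E[J\mid Au=0]$. By (C),

$$\mathbb E\big[J\varphi_{\|\eta\|}(Au_T)\big]=(\pi\|u\|^2)^{-\beta m/2}\big(\|\eta\|/\|u\|\big)^\beta J_m.$$

Comparison with (7) gives, for almost every $u\in Q$,

$$\limsup_{s\to0}\ (\|u\|/s)^pf(u)\le\kappa K\,\frac{d\mu_x}{du}.$$

For almost every $u\in Q\cap\mathcal U^\circ$, the limit exists and equality holds. By the uniform bound in Step 2, every limit point of $\mathbb E[L;\hat x\in Q]$ lies between $\kappa K\mu_x(Q\cap\mathcal U^\circ)$ and $\kappa K\mu_x(Q)$.

Combine this with (9) and with Lemma 4 for $Y=\mathcal U\setminus Q$. Let $s\to0$, then $\Lambda\to\infty$, and finally let $Q$ increase to $O$. ■

### C. Proof of Theorem 2

Let $x_0\in\mathcal U$ be nearest to $x$, and put $\xi_0=\xi(x_0)$ and $s_0=\|\xi_0\|$. We must bound $\mathbb E\|\xi(\hat x)\|^p$. By Lemma 2 it is enough to bound the density $f$.

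*Step 1: removing curvature.* For real subspaces, $H=W$. For complex varieties, multiplying tangent vectors by $i$ preserves $W$ and changes the sign of $H-W$. Hence $\operatorname{tr}(W^{-1}H)=\beta d$. At a minimizer, the arithmetic–geometric mean inequality gives $\det H\le\det W=J^2$.

The coarea formula on $\{(M,e):M^*e=0\}$, applied once in each variable, gives for standard $M\in\mathbb F^{m\times d}$ and $\Psi\ge0$

$$\mathbb E\int_{e\perp M}\Psi\,de=\int_{\mathbb F^m}(\pi\|e\|^2)^{-\beta d/2}\,\mathbb E\big[J(M)\Psi\mid M^*e=0\big]\,de.$$

Apply this to (8) with $M=AT$, and rotate $e$ to $(\sqrt R,0,\dots,0)$. Let $G_1$ be the first row of $G$, and let $G_2$ consist of the other rows. Define $\mathbb P_R$ by conditioning $G$ on

$$G_1T=0,\qquad G_1\xi=\sqrt R,\qquad G_2\xi=0,$$

and then reweighting by $J(G_2T)^2$.

Given $G_1T=0$, the density of $G\xi$ at $e$ is

$$(\pi\tau^2)^{-\beta/2}e^{-R/\tau^2}(\pi\|\xi\|^2)^{-\beta(m-1)/2}.$$

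By (C) and (5), the weight has mean $(\tau/\|\xi\|)^{2\beta}J_m\Gamma(\beta m/2)/\Gamma(p/2)$. Polar coordinates in $e$ now yield

$$\|\xi\|^pf(u)\le\frac{K}{\Gamma(p/2)}\,\frac{d\nu_s}{du}\int_0^\infty R^{p/2-1}e^{-R/\tau^2}\,\mathbb P_R(u\text{ minimizes})\,dR.\tag{11}$$

Under $\mathbb P_R$, the blocks $G_1$ and $G_2$ are independent.

*Step 2: a family of competitors.* Let $P$ be the orthogonal projection onto $\xi^\perp$. Write $P\xi_0=a\zeta$, where $\zeta\in\xi^\perp$ is a unit vector and $0\le a\le s_0$. Put $g=G_2\zeta$, and let $G'$ be the restriction of $G_2$ to $\{\xi,\zeta\}^\perp$. Before reweighting, $g$ and $G'$ are independent and standard.

Let $\delta(v)=(v-x_0,0)$. Choose an irreducible component $Z$ through $x_0$ of

$$\{v\in\mathcal U:\ \zeta^*\delta(v)=0,\ G_1\delta(v)=0\}.$$

In the real case, $Z$ is an affine subspace. We have $\dim Z\ge d-2$, and for $v\in Z$,

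$$G\xi(v)=\big(G_1\xi_0,\ ag-G'P\delta(v)\big).$$

The map $P$ is injective on $\mathbb F^n\times\{0\}$ because $s>0$. The matrix $G'$ is generic and has at least $d$ rows. So the closure $Y$ of $G'P\delta(Z)$ is almost surely irreducible, contains $0$, and has codimension at most $m-d+1$ in $\mathbb F^{m-1}$. If $u$ minimizes, then

$$R\le|G_1\xi_0|^2+\operatorname{dist}(ag,Y)^2.\tag{12}$$

*Step 3: the second term in (12).* Condition on $G_1$ and $G'$. The matrix $G_2T$ depends on $g$ through a rank-one term, so its maximal minors are affine functions of $g$. By Cauchy–Binet, the reweighted law of $g$ is a mixture of densities proportional to $|F(g)|^2\varphi(g)$, where each $F$ is a product of $\beta$ affine functions over $\mathbb F$.

Fix one such $F$. It depends only on the projection $g_E$ onto a subspace $E$ of dimension at most $\beta$. The component $g_{E^\perp}$ is standard and independent of $g_E$.

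The spherical average of $|F|^2$ in $E$ is a polynomial in $\|g_E\|^2$ of degree at most $\beta$. Its coefficients are nonnegative, since the homogeneous parts of $F$ are orthogonal on spheres. Thus $\|g_E\|^2$ is a mixture of gamma variables of shape at most $\beta^2/2+\beta\le4$.

An irreducible component of $Y\cap E^\perp$ through $0$ has codimension at most $m-d+1$ in $E^\perp$. Apply Lemma 3 to this component scaled by $1/a$, and add the independent term $\|g_E\|^2$. We obtain, conditionally on $G_1$ and $G'$,

$$\operatorname{dist}(ag,Y)^2\preceq s_0^2\,\gamma_{p/2+6}.\tag{13}$$

If $a=0$, then (13) is trivial.

*Step 4: conclusion.* The row $G_1$ vanishes on $T$. It has modulus $\sqrt R/\tau$ on a unit vector of $T+\mathbb F\xi$ orthogonal to $T$, and it is standard on $(T+\mathbb F\xi)^\perp$. By Cauchy–Schwarz,

$$|G_1\xi_0|^2\preceq s_0^2\,(R/\tau^2+\gamma_1).$$

Combining this with (12) and (13), and writing $k=p/2+7$, gives

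$$\mathbb P_R(u\text{ minimizes})\le\mathbb P\big(\gamma_k\ge R/s_0^2-R/\tau^2\big).$$

Since $k\ge1$, the function $t\mapsto e^t\,\mathbb P(\gamma_k\ge t)$ is nondecreasing on $\mathbb R$. Hence

$$e^{-R/\tau^2}\,\mathbb P_R(u\text{ minimizes})\le\mathbb P(\gamma_k\ge R/s_0^2).$$

Substituting in (11),

$$\|\xi\|^pf(u)\le Ks_0^p\,\frac{\Gamma(p+7)}{\Gamma(p/2+7)\,\Gamma(p/2+1)}\,\frac{d\nu_s}{du}=c_p\,\kappa K\,s_0^p\,\frac{d\nu_s}{du}.$$

Integrating over $\mathcal U_{\rm reg}$ and using $\nu_s(\mathcal U)=\deg\mathcal U$ proves (4). ■
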